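# Optimal-rate splitting for equilibrium networks without monotonicity

Claude

*Autonomous unpublished manuscript*

## Abstract

Winston and Kolter showed that the equilibrium of $z=\sigma(Wz+Ux+b)$ can be found by operator splitting when $I-W\succeq mI$. The fastest of their solvers takes $O((L/m)\log(1/\epsilon))$ iterations, where $L=\|I-W\|$. We prove a bound of the same form for every well-posed network. The constant $m$ is replaced by a constant $m_+\ge m$, which is positive exactly when all proximal activations and inputs give a unique equilibrium. Our solver makes $O((L/m_+)\log(1/\epsilon))$ evaluations of the activation and $O((L/m_+)^{3/2}\log(1/\epsilon))$ multiplications by $W$ and $W^T$. It needs no matrix inverse and no derivative of the activation, and the bounds contain no dimension factor. For vector-valued activations, the number of evaluations is optimal among deterministic methods. The result covers convolutional networks on which forward-backward and Peaceman-Rachford splitting are unstable at every step size.

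## 1 Introduction

An equilibrium network [2] defines its features as the solution of an equation. It is useful only if that solution is unique and can be found quickly. The monotone operator equilibrium network (monDEQ) of Winston and Kolter [1] secures both properties with one hypothesis, strong monotonicity of $I-W$.

That hypothesis asks for more than uniqueness requires. For elementwise activations, the exact requirement is that $I-W$ be a P-matrix, meaning that all its principal minors are positive. Such a matrix can have eigenvalues with negative real part, and then the solvers of [1] can fail. Earlier methods for this larger class rely on repeated linear solves, or on descent and projection arguments that do not give the rate of monotone splitting.

In this paper we recover that rate, counted in activation evaluations, on the whole well-posed class (Theorem 2). Each unit receives its own step size. We show that the decrease of the squared residual is bounded below by a concave quadratic function of these step sizes, and that this function does not involve the activation. Well-posedness forces its maximum to be large, and an accelerated method finds a good enough point quickly.

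We also identify the constant in the rate as an exact sensitivity constant of the network, treat the backward pass, and give fully connected and convolutional examples.

## 2 Related work

**Well-posed implicit models.** Revay, Wang and Manchester [3] extended [1] to *diagonally stable* matrices, those that become strongly monotone after a positive diagonal rescaling. For elementwise activations, the Perron–Frobenius condition of [4] and the weighted $\ell_\infty$ condition of [5] imply diagonal stability. The recent construction in [6] also uses it. These analyses fix one set of weights in advance, whereas ours depend on the current residual.

**Complementarity problems.** The link between unique solvability and P-matrices is classical [7], as is its block version [8, 9]. A modulus similar to $m_+$, with a maximum in place of a sum, appears in [10].

For ReLU, the equilibrium equation is a linear complementarity problem. Interior point methods solve it in a number of steps governed by the *handicap* $\kappa$ [11]. Ma, Végh and Vladu [12] halve the duality gap with $O(\min\{\sqrt n(1+\kappa),n^{9/8}\sqrt{1+\kappa}\})$ linear solves, and E.-Nagy and Végh [13] optimize $\kappa$ over rescalings. Those bounds are incomparable with ours: they avoid a polynomial dependence on conditioning, but they grow with the dimension and concern ReLU. The operator norm formula for $\kappa$ in [12] is related in spirit to our Theorem 1.

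Among first-order methods, the closest work is that of Alcantara and Lee [14]. They prove global convergence of projection methods for P-matrix complementarity problems, with a local linear rate. The general rate for alternating projections is quadratic in a transversality constant [15].

**Tools.** Our residual is Robinson's normal map [16]. Multiplying a residual by the identity plus the transposed matrix comes from the methods of He [17] and Solodov and Tseng [18] for monotone problems. The inner loop is Nesterov's accelerated method in the form analyzed by Tseng [19], and counting two oracles separately follows Lan [20]. The new ingredients are Lemmas 1 and 2.

## 3 Splitting with one step size per block

We first fix notation and introduce the constant that replaces $m$. We then give the solver and the backward pass. Proofs are in the appendices.

### 3.1 Preliminaries

Norms are Euclidean or spectral, and $[t]_\pm=\max\{\pm t,0\}$. Partition the $n$ coordinates into $p$ blocks, and write $z_j$ for block $j$ of $z$. A function $f(z)=\sum_j f_j(z_j)$ is *admissible* if each $f_j$ is convex, closed and proper. The activation is $\sigma=\operatorname{prox}_f^1$, where

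$$\operatorname{prox}_f^\alpha(u)=\arg\min_z\ \tfrac12\|u-z\|^2+\alpha f(z).$$

Blocks of size one give the elementwise activations of [1]. As in the solvers of [1], an *activation evaluation* is one call to $\operatorname{prox}_f^\alpha$. A *product* is one multiplication of a vector by $W$ or $W^T$.

Put $M=I-W$ and $q=Ux+b$. The optimality condition of the proximal operator gives the equivalence of [1, Theorem 1]:

$$z=\sigma(Wz+q)\iff q-Mz\in\partial f(z).\tag{1}$$

We call $W$ *well-posed* if (1) has exactly one solution for every admissible $f$ and every $q$.

### 3.2 Measuring well-posedness

Let $g_j(y)=\langle y_j,(M^Ty)_j\rangle$. Strong monotonicity says that $\sum_j g_j(y)\ge m\|y\|^2$ for all $y$. We discard the negative terms and define

$$m_+=\min_{\|y\|=1}\ \sum_{j=1}^p[g_j(y)]_+ .\tag{2}$$

In particular, $M\succeq mI$ implies $m_+\ge m$. Let $\mathcal D$ be the set of symmetric positive definite block-diagonal matrices, and put $K=\sup_{D\in\mathcal D}\|(M+D)^{-1}\|$.

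**Theorem 1.** *The matrix $W$ is well-posed if and only if $m_+>0$. In that case, let $z,z'$ solve (1) for the same $f$ and inputs $q,q'$, and put $s=q-Mz$ and $s'=q'-Mz'$. Then*

$$\|z-z'\|\le K\|q-q'\|,\qquad \langle z-z',s-s'\rangle\le\frac{\|q-q'\|^2}{4m_+}.$$

*For each well-posed $W$, both constants are the smallest that hold for all $f,q,q'$.*

The first assertion is essentially the classical P-matrix criterion. The rest shows that $K$ is the worst-case Lipschitz constant of the layer, and that $1/(4m_+)$ is the corresponding constant for the symmetrized Bregman divergence of $f$.

The two constants are closely related. Fix $L\ge\|M\|$. The handicap of $M$ is the infimum of the $\kappa\ge0$ such that

$$(1+4\kappa)\sum_j[\langle v_j,(Mv)_j\rangle]_+\ge\sum_j[\langle v_j,(Mv)_j\rangle]_-\quad\text{for all }v.$$

Monotone matrices are those of handicap zero.

**Proposition 1.** *If $W$ is well-posed and $M$ has handicap $\kappa$, then $LK\ge1$ and*

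$$K\le 1/m_+\le 4K\min\{1+4\kappa,\ 2LK\}.$$

### 3.3 Computing the equilibrium

Put $N=M/L$. For $u\in\mathbb R^n$ define

$$z(u)=\operatorname{prox}_f^{1/L}(u),\qquad r(u)=u-z(u)+Nz(u)-q/L.$$

Since $L(u-z(u))\in\partial f(z(u))$, the point $z(u)$ solves (1) exactly for the input $q+Lr(u)$. We therefore want to drive $r$ to zero.

Given step sizes $\lambda\in\mathbb R^p$, let $\Lambda$ be the diagonal matrix that multiplies block $j$ by $\lambda_j$. For the current residual $r$, set

$$c=N^Tr,\qquad S_\lambda=N\Lambda+\Lambda N^T,\qquad \phi(\lambda)=\langle r,S_\lambda r\rangle-2\|S_\lambda r\|^2 .$$

The function $\phi$ is a concave quadratic determined by $r$ and $N$ alone.

**Lemma 1.** *For every $W$, every admissible $f$ and every $\lambda\in[0,\frac18]^p$, the step $u^+=u-\Lambda(r+c)$ satisfies*

$$\|r(u^+)\|^2\le\|r\|^2-\phi(\lambda).$$

It remains to find $\lambda$ with $\phi(\lambda)$ large. To treat monotone and nonmonotone networks together, suppose that $m>0$ and $\theta\in[0,1]$ satisfy

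$$\sum_j\Big([g_j(y)]_+-(1-\theta)[g_j(y)]_-\Big)\ge m\|y\|^2\quad\text{for all }y.\tag{3}$$

For $\theta=0$, this is the monDEQ condition. For $\theta=1$, it says only that $m\le m_+$. Define $w_j=\|r_j\|^2+\|c_j\|^2$ and $\|\lambda\|_w^2=\sum_j w_j\lambda_j^2$.

**Lemma 2.** *Assume (3), and let $\rho=\min\{1,1/(4LmK^2)\}$.*

*(a) Some $\bar\lambda\in[\frac{1-\theta}8,\frac18]^p$ satisfies $\phi(\bar\lambda)\ge\frac{m}{8L}\|r\|^2$.*

*(b) Some $\bar\lambda\in[0,\frac18]^p$ satisfies $\phi(\bar\lambda)\ge\frac{m}{32L}\|r\|^2+\rho\|\bar\lambda\|_w^2$.*

Part (a) controls the distance from $\frac18\mathbf 1$ to a good step, and part (b) controls the distance from $0$. We search from both points.

> **Algorithm 1: Equilibrium solver.** Given $m$, $L$ and $u$, repeat:
>
> 1. Compute $z=z(u)$, $r=r(u)$ and $c=N^Tr$.
> 2. Obtain $\lambda$ from Algorithm 2.
> 3. Set $u\leftarrow u-\Lambda(r+c)$.

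> **Algorithm 2: Step-size search.** Run two copies side by side, one from $\lambda=\nu=\frac18\mathbf 1$ and one from $\lambda=\nu=0$. Return $\lambda$ as soon as either copy has $\phi(\lambda)\ge\frac m{32L}\|r\|^2$, testing before each pass. Pass $t=0,1,\dots$ is:
>
> 1. Set $\tau=2/(t+2)$ and $\zeta=(1-\tau)\lambda+\tau\nu$.
> 2. For each $j$ with $w_j>0$, replace $\nu_j$ by $\nu_j+\partial_j\phi(\zeta)/(8\tau w_j)$, clipped to $[0,\frac18]$.
> 3. Set $\lambda\leftarrow(1-\tau)\lambda+\tau\nu$.

Here $\partial_j\phi(\zeta)=\langle (N^Td)_j,r_j\rangle+\langle d_j,c_j\rangle$ with $d=r-4S_\zeta r$. A pass and its test thus cost three products per copy and $O(n)$ other operations. Neither $\theta$ nor $K$ is an input.

**Theorem 2 (main result).** *Assume (3). For every admissible $f$, input $q$ and starting point, the iterates of Algorithm 1 converge to the equilibrium $z^\star$, with*

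$$\|r^k\|\le\Big(1-\frac m{32L}\Big)^{k/2}\|r^0\|,\qquad\|z^k-z^\star\|\le LK\|r^k\|.$$

*Each iteration uses one activation evaluation and at most*

$$4+\min\big\{8K\sqrt{Lm},\ 3\theta\sqrt{L/m}\big\}$$

*passes of Algorithm 2. In particular, for every well-posed $W$ and $\epsilon\le\frac12$, the choice $m=m_+$ reduces the residual by the factor $\epsilon$ using*

$$O\Big(\frac L{m_+}\log\frac1\epsilon\Big)\ \text{activation evaluations and}\ \ O\Big(LK\sqrt{\frac L{m_+}}\,\log\frac1\epsilon\Big)\ \text{products}.$$

By Proposition 1, the factor $LK\sqrt{L/m_+}$ is at most $(L/m_+)^{3/2}$, and also at most $\sqrt8\,(LK)^2$.

The value of $m_+$ need not be known. Start with $m=L$. If a search exceeds $4+3\sqrt{L/m}$ passes, Theorem 2 shows that $m>m_+$, so halve $m$ and search again. The guess never falls below $m_+/2$, and failed searches cost $O(\sqrt{L/m_+})$ passes in total. This variant uses $O((L/m_+)\log(1/\epsilon))$ evaluations and $O((L/m_+)^{3/2}\log(1/\epsilon))$ products.

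### 3.4 The backward pass

Implicit differentiation as in [1, Theorem 2] requires multiplication by the transpose of $(I-JW)^{-1}J$, where $J$ is a generalized Jacobian of $\sigma$. Every such $J$ is symmetric and block-diagonal, with $0\preceq J\preceq I$.

**Theorem 3.** *Let $W$ be well-posed and let $J$ have these properties. Put $P=J\big(J+(I-J)/L\big)^{-1}$ and $R=I-P+NP$. Then $I-JW$ and $R$ are invertible, and*

$$(I-JW)^{-1}J=\tfrac1L PR^{-1},\qquad \|R\|\,\|R^{-1}\|\le6LK.$$

Conjugate gradients on the normal equations therefore carries out the backward pass with $O(LK\log(1/\epsilon))$ multiplications by $W$, $W^T$ and $P$.

## 4 Example nonmonotone networks

In this section activations are elementwise.

### 4.1 Fully connected networks

The monDEQ parameterization is $W=(1-m_0)I-H$, with $m_0>0$ and $H$ monotone. Allow instead any $H$ whose transpose has finite handicap $\kappa$. Then (3) holds with

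$$m=\frac{m_0}{1+4\kappa},\qquad\theta=\frac{4\kappa}{1+4\kappa}.$$

Indeed, the left side of (3) is the maximum of $\sum_j\omega_jg_j(y)$ over $\omega\in[1-\theta,1]^p$. Take $\omega_j=1$ where $y_j(H^Ty)_j>0$, and $\omega_j=1-\theta$ elsewhere. The terms from $H$ then have a nonnegative sum, and the remaining terms sum to at least $(1-\theta)m_0\|y\|^2$.

### 4.2 Convolutional networks

Let $A$ and $B$ be circular convolutions of kernel radius $h$ on $s\times s$ images with $C$ channels. Set

$$W=I-A^{-1}B.$$

Products can be computed with the Fourier inversion used in [1]. Quotients of diagonally dominant matrices also occur in the reduction of stochastic games to P-matrix problems [21]. For convolutions, they give a bound independent of the image size.

**Proposition 2.** *Suppose all absolute row and column sums of $I-A$ and $I-B$ are at most $\gamma\in(0,1)$. Put $\Gamma=C\sum_{t\ge0}(2th+1)^2\gamma^t$. Then*

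$$\|M\|\le\frac{1+\gamma}{1-\gamma},\qquad m_+\ge\frac{(1-\sqrt\gamma)^2}{(1+\gamma)^2\,\Gamma}.$$

For example, let $T$ shift the image by one pixel, and take $A=I-\gamma T$ and $B=A^T$. If $8$ divides $s$, then $M$ has the eigenvalue $\bar a/a$ with $a=1-\gamma e^{i\pi/4}$. Its real part is negative when $\gamma>1/\sqrt2$, so $M$ is then not diagonally stable.

Now use ReLU and an input whose equilibrium is strictly positive. Near that equilibrium, forward-backward and Peaceman-Rachford splitting are affine, with matrices $I-\alpha M$ and $(I-\alpha M)(I+\alpha M)^{-1}$. Both have an eigenvalue of modulus greater than one for every $\alpha>0$. Algorithm 1 converges from every starting point, at a rate independent of $s$.

## 5 Efficiency of the solver

The table compares the guarantees, omitting constants and the factor $\log(1/\epsilon)$.

| Solver | Hypothesis | Activation evaluations | Products |
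|---|---|---|---|
| Forward-backward [1] | $M\succeq mI$ | $(L/m)^2$ | $(L/m)^2$ |
| Peaceman-Rachford [1] | $M\succeq mI$ | $L/m$ | $L/m$, by an inverse |
| Algorithm 1 | (3) with $\theta\le\sqrt{m/L}$ | $L/m$ | $L/m$ |
| Algorithm 1 | well-posed | $L/m_+$ | $LK\sqrt{L/m_+}$ |
| Algorithm 1 | well-posed, handicap $\kappa$ | $(1+\kappa)LK$ | $\sqrt{1+\kappa}\,(LK)^{3/2}$ |

Rescaling the blocks of $z$ and of the inclusion (1) preserves admissibility. The third row therefore also covers the diagonally stable networks of [3], with their rescaled constants.

The dependence on $L/m_+$ in the number of evaluations cannot be improved in general. The following bound is an instance of the standard chain argument [22, 23], included for completeness.

**Proposition 3.** *Let $p=1$, $0<m<L$ and $k\ge0$. There are $n$, $q$ and $W$, with $m_+=m$ and $\|M\|=L$, with the following property. For any deterministic method that knows $W$ and $q$ and makes $k$ activation evaluations, there is an admissible $f$ on which its output satisfies*

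$$\|\hat z-z^\star\|\ge\frac13\Big(\frac{L-m}{L+m}\Big)^{k+1}\|r(0)\|.$$

## 6 Conclusion

Well-posedness alone gives an equilibrium network the iteration bound of monotone splitting, with $m_+$ in place of $m$. The price of dropping monotonicity is a convex search for step sizes that never calls the activation.

The optimality statement concerns evaluations of vector-valued activations. We do not know whether the exponent $3/2$ for products can be lowered to $1$. Also, $L/m_+$ can be exponentially large in $n$, so the result does not give a polynomial-time algorithm for general P-matrix complementarity problems. We have not tested the method experimentally.

## Appendix A: Block-diagonal estimates

If $\langle a,d\rangle>0$, then the BFGS matrix $I-aa^T/\|a\|^2+dd^T/\langle a,d\rangle$ is symmetric positive definite and maps $a$ to $d$. Apply this in each block. Whenever $a,d\in\mathbb R^n$ have $\langle a_j,d_j\rangle\ne0$ for all $j$, we obtain $D\in\mathcal D$ with $D_ja_j=\operatorname{sign}(\langle a_j,d_j\rangle)\,d_j$. Block $j$ of $d+Da$ is $2D_ja_j$ when the sign is positive and $0$ otherwise. Hence

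$$\langle d+Da,\,D^{-1}(d+Da)\rangle=4\sum_j[\langle a_j,d_j\rangle]_+.\tag{A1}$$

**Lemma A.** *Suppose $m_+>0$.*

*(i) We have $1/L\le K\le1/m_+$. For all $D\in\mathcal D$ and $h$,*

$$\|(M^T+D)^{-1}h\|^2\le\langle h,D^{-1}h\rangle/(4m_+).$$

*(ii) If $\langle v_j,s_j\rangle\ge0$ for all $j$ and $h=Mv+s$, then $\|v\|\le K\|h\|$ and $\langle v,s\rangle\le\|h\|^2/(4m_+)$.*

*(iii) For all $a,d\in\mathbb R^n$,*

$$\|a\|\le K\|M^Ta-d\|+\Big(\frac1{m_+}\sum_j[\langle a_j,d_j\rangle]_+\Big)^{1/2}.$$

*Proof.* (i) If $h=(M^T+D)y$, then

$$g_j(y)=\langle y_j,h_j\rangle-\langle y_j,D_jy_j\rangle\le\min\big\{\|y_j\|\|h_j\|,\ \tfrac14\langle h_j,D_j^{-1}h_j\rangle\big\}.$$

Summing positive parts gives $m_+\|y\|^2\le\min\{\|y\|\|h\|,\frac14\langle h,D^{-1}h\rangle\}$. This proves invertibility and both upper bounds. Taking $D=tI$ with $t\downarrow0$ gives $K\ge1/L$.

(ii) Add the same small nonzero vector to $v_j$ and $s_j$, chosen to have nonnegative inner product with $v_j+s_j$. This makes $\langle v_j,s_j\rangle$ positive. By continuity, we may therefore assume $s=Dv$ with $D\in\mathcal D$. Then $v=(M+D)^{-1}h$, which gives the first bound. The second follows from (i), since

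$$\langle v,s\rangle=\langle h,(M^T+D)^{-1}s\rangle\le\|h\|\sqrt{\langle v,s\rangle/(4m_+)}.$$

(iii) By continuity, assume all $\langle a_j,d_j\rangle\ne0$, and take $D$ as in (A1). Write

$$a=(M^T+D)^{-1}(M^Ta-d)+(M^T+D)^{-1}(d+Da).$$

Bound the first term by the definition of $K$, and the second by (i) and (A1). ∎

## Appendix B: Proofs

### B.1 Proof of Theorem 1

Suppose $m_+=0$. Choose a unit vector $y$ with all $g_j(y)\le0$, and put $d=M^Ty$. If $g_j(y)<0$, let $f_j(z_j)=\langle d_j,z_j\rangle^2/(2|g_j(y)|)$. If $g_j(y)=0$, let $f_j$ be the indicator of the span of $y_j$. In both cases,

$$\langle d_j,z_j\rangle+\langle y_j,s_j\rangle=0\quad\text{whenever }s_j\in\partial f_j(z_j).$$

Thus $\langle y,Mz+s\rangle=0$ for all $s\in\partial f(z)$, and the input $q=y$ has no equilibrium.

Suppose $m_+>0$. Each $\partial f_j$ is monotone, so Lemma A(ii) applies to the differences $z-z'$ and $s-s'$. This gives both inequalities and uniqueness. Existence is proved in B.5, which does not use Theorem 1 for that purpose.

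For sharpness, take $f(z)=\frac12\langle z,Dz\rangle$ with $D\in\mathcal D$, and take $q'=0$. Then $z'=0$, $z=(M+D)^{-1}q$ and $s=Dz$. So $K$ cannot be reduced.

For the second constant, note that each quadratic form $g_j$ is positive on nonzero vectors supported in block $j$. The unit vectors $y$ with all $g_j(y)\ne0$ are therefore dense in the sphere. For such a $y$, choose $D$ from (A1) with $a=y$ and $d=M^Ty$, and let $q=y$. By Cauchy–Schwarz,

$$1=\langle(M^T+D)y,z\rangle^2\le4\langle z,s\rangle\sum_j[g_j(y)]_+.$$

Now let $y$ approach a minimizer in (2). ∎

### B.2 Proof of Proposition 1

Lemma A(i) gives $LK\ge1$ and $K\le1/m_+$. Let $v,s,h$ be the differences of two equilibria, of their subgradients and of their inputs, so that $h=Mv+s$. First,

$$\langle v,s\rangle\le\|v\|(\|h\|+L\|v\|)\le2LK^2\|h\|^2.$$

Next, put $\omega_j=1+4\kappa$ where $\langle v_j,(Mv)_j\rangle>0$, and $\omega_j=1$ elsewhere. Then $\sum_j\omega_j\langle v_j,(Mv)_j\rangle\ge0$. Since every $\langle v_j,s_j\rangle\ge0$,

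$$\langle v,s\rangle\le\sum_j\omega_j\langle v_j,s_j\rangle\le\sum_j\omega_j\langle v_j,h_j\rangle\le(1+4\kappa)K\|h\|^2.$$

By Theorem 1, $1/(4m_+)$ is the smallest constant in such an inequality. ∎

### B.3 Proof of Lemma 1

Let $\Delta z$ and $\Delta s$ be the changes in $z(u)$ and $u-z(u)$ during the step. Their sum is $-\Lambda(r+c)$, so for some vector $e$,

$$\Delta z=-\Lambda r+e,\qquad\Delta s=-\Lambda c-e.$$

The change in the residual is

$$\Delta r=\Delta s+N\Delta z=-S_\lambda r-(I-N)e.$$

Monotonicity of $\partial f_j$ gives

$$0\le\langle\Delta z_j,\Delta s_j\rangle=\lambda_j^2\langle r_j,c_j\rangle+\lambda_j\langle r_j-c_j,e_j\rangle-\|e_j\|^2.$$

If $\lambda_j=0$, this forces $e_j=0$. Otherwise divide by $\lambda_j\le\frac18$. In either case,

$$\langle r_j-c_j,e_j\rangle\ge8\|e_j\|^2-\lambda_j\langle r_j,c_j\rangle.$$

Sum over $j$ and use $\langle r,S_\lambda r\rangle=2\sum_j\lambda_j\langle r_j,c_j\rangle$ to get

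$$\langle r,\Delta r\rangle=-\langle r,S_\lambda r\rangle-\langle r-c,e\rangle\le-\tfrac12\langle r,S_\lambda r\rangle-8\|e\|^2.$$

Since $\|I-N\|\le2$, we also have $\|\Delta r\|^2\le2\|S_\lambda r\|^2+8\|e\|^2$. Therefore

$$\|r+\Delta r\|^2\le\|r\|^2-\phi(\lambda)-8\|e\|^2.\qquad∎$$

### B.4 Proof of Lemma 2

Put $\delta=m/L$ and $\chi=LK$. Condition (3) and Lemma A(i) give $m\le m_+\le L$ and $\chi\ge1$.

Let $\psi$ be a convex function, and let $\bar\lambda$ maximize $\phi-\psi$ over a closed box $\mathcal B\subseteq[0,\frac18]^p$. Define

$$\xi=-2S_{\bar\lambda}r,\qquad y=r+\xi.$$

First-order optimality gives, for every $\lambda\in\mathcal B$,

$$\langle r+2\xi,S_\lambda r\rangle-\psi(\lambda)\le\langle r+2\xi,S_{\bar\lambda}r\rangle-\psi(\bar\lambda)=\phi(\bar\lambda)-\psi(\bar\lambda)-\tfrac12\|\xi\|^2.$$

The matrix $S_\lambda$ is symmetric, so $\langle r+2\xi,S_\lambda r\rangle=\langle y,S_\lambda y\rangle-\langle\xi,S_\lambda\xi\rangle$. Its norm is at most $\frac14$. Hence

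$$\phi(\bar\lambda)-\psi(\bar\lambda)\ge\langle y,S_\lambda y\rangle-\psi(\lambda)+\tfrac14\|\xi\|^2\quad\text{for all }\lambda\in\mathcal B.\tag{B1}$$

We are now free to choose $\lambda$ after seeing $y$. Write $\gamma_j=g_j(y)/L$, so that $\langle y,S_\lambda y\rangle=2\sum_j\lambda_j\gamma_j$. We will also use $\|y\|^2+\|\xi\|^2\ge\frac12\|r\|^2$.

**(a)** Take $\psi=0$ and $\mathcal B=[\frac{1-\theta}8,\frac18]^p$. Choose $\lambda_j=\frac18$ where $\gamma_j>0$, and $\lambda_j=\frac{1-\theta}8$ elsewhere. By (3) and (B1),

$$\phi(\bar\lambda)\ge\tfrac\delta4\|y\|^2+\tfrac14\|\xi\|^2\ge\tfrac\delta8\|r\|^2.$$

**(b)** Take $\psi=\rho\|\cdot\|_w^2$ and $\mathcal B=[0,\frac18]^p$. Put $\omega_j=\|y_j\|^2+\|(N^Ty)_j\|^2$. Choose $\lambda_j=0$ where $\gamma_j\le0$, and otherwise

$$\lambda_j=\min\Big\{\frac18,\ \frac{\gamma_j}{2\rho\omega_j}\Big\}.$$

Let $Q=\sum_j\lambda_j\gamma_j$. Since $r=y-\xi$, we have $w_j\le2\omega_j+2\|\xi_j\|^2+2\|(N^T\xi)_j\|^2$. Using $\rho\le1$ and $\lambda_j\le\frac18$,

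$$\psi(\lambda)\le2\rho\sum_j\omega_j\lambda_j^2+\tfrac1{16}\|\xi\|^2\le Q+\tfrac1{16}\|\xi\|^2.$$

So (B1) gives

$$\phi(\bar\lambda)-\psi(\bar\lambda)\ge Q+\tfrac3{16}\|\xi\|^2.\tag{B2}$$

To bound $Q$ from below, split it as $Q_1+Q_2$, where $Q_1$ collects the blocks with $0<\lambda_j<\frac18$ and $Q_2$ those with $\lambda_j=\frac18$.

Form a pair $(a,d)$ from $(y,N^Ty)$ as follows. In each block counted in $Q_1$, replace the shorter of the two vectors by its component orthogonal to the longer, breaking ties arbitrarily. This moves that vector by at most $\gamma_j\sqrt{2/\omega_j}$. Leave the other blocks unchanged. Then

$$\|a-y\|^2+\|d-N^Ty\|^2\le4\rho Q_1,\qquad\sum_j[\langle a_j,d_j\rangle]_+=8Q_2.$$

Apply Lemma A(iii) to $(a,Ld)$:

$$\begin{aligned}\|y\|&\le\|a-y\|+\chi\|N^Ta-d\|+\sqrt{8Q_2/\delta}\\&\le\chi\big(2\|a-y\|+\|d-N^Ty\|\big)+\sqrt{8Q_2/\delta}\\&\le\sqrt{20\chi^2\rho\,Q_1}+\sqrt{8Q_2/\delta}.\end{aligned}$$

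The definition of $\rho$ gives $20\chi^2\rho\le5/\delta$. By Cauchy–Schwarz, $\|y\|^2\le13Q/\delta$. The right side of (B2) is therefore at least $\frac\delta{16}(\|y\|^2+\|\xi\|^2)\ge\frac\delta{32}\|r\|^2$. ∎

### B.5 Proof of Theorem 2

**Length of the search.** If $r=0$, the first test succeeds, so assume $r\ne0$. Since $S_\lambda r=N\Lambda r+\Lambda c$, we have $\|S_\lambda r\|^2\le2\|\lambda\|_w^2$ for all $\lambda\in\mathbb R^p$. Blocks with $w_j=0$ do not affect $\phi$ and can be ignored. If $\ell$ is the linearization of $\phi$ at $\zeta$, then

$$\ell(\lambda)-4\|\lambda-\zeta\|_w^2\le\phi(\lambda)\le\ell(\lambda).$$

Fix one copy of the search, with iterates $\lambda^t,\nu^t$. Take $\bar\lambda$ from Lemma 2(a) if the copy starts at $\frac18\mathbf 1$, and from Lemma 2(b) if it starts at $0$. Put

$$E_t=\phi(\bar\lambda)-\phi(\lambda^t),\qquad V_t=\|\bar\lambda-\nu^t\|_w^2.$$

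The point $\nu^{t+1}$ maximizes $\ell(\nu)-4\tau\|\nu-\nu^t\|_w^2$ over $[0,\frac18]^p$. Strong concavity gives

$$\ell(\nu^{t+1})-4\tau\|\nu^{t+1}-\nu^t\|_w^2\ge\ell(\bar\lambda)-4\tau(V_t-V_{t+1}).$$

Since $\lambda^{t+1}-\zeta=\tau(\nu^{t+1}-\nu^t)$,

$$\begin{aligned}\phi(\lambda^{t+1})&\ge(1-\tau)\ell(\lambda^t)+\tau\ell(\nu^{t+1})-4\tau^2\|\nu^{t+1}-\nu^t\|_w^2\\&\ge(1-\tau)\phi(\lambda^t)+\tau\phi(\bar\lambda)-4\tau^2(V_t-V_{t+1}).\end{aligned}$$

With $\tau=2/(t+2)$, this reads

$$(t+2)^2E_{t+1}\le t(t+2)E_t+16(V_t-V_{t+1}).$$

While the test fails, $E_t>0$. The coefficient $t(t+2)$ is at most $(t+1)^2$ and vanishes at $t=0$. Telescoping gives $(t+1)^2E_t\le16V_0$ for every $t\ge1$ that is reached.

Suppose both copies fail the test at some $t\ge1$.

- For the copy started at $\frac18\mathbf 1$, we have $E_t>\frac{3m}{32L}\|r\|^2$. Also $V_0\le\theta^2\|r\|^2/32$, because $\sum_jw_j\le2\|r\|^2$. Hence $t+1<3\theta\sqrt{L/m}$.
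- For the copy started at $0$, we have $E_t>\rho V_0$. Hence $t+1<4/\sqrt\rho=\max\{4,\,8K\sqrt{Lm}\}$.

If the last failed test has index $t$, then $t+1$ passes are made. This proves the bound on passes.

**Convergence.** Lemma 1 and the stopping test give $\|r^{k+1}\|^2\le(1-\frac m{32L})\|r^k\|^2$. Since $\|u^{k+1}-u^k\|\le\frac14\|r^k\|$, the sequence $u^k$ converges. By continuity its limit has zero residual, so an equilibrium $z^\star$ exists. The point $z^k$ solves (1) for the input $q+Lr^k$, and Lemma A(ii) gives $\|z^k-z^\star\|\le LK\|r^k\|$.

**Total cost.** Take $m=m_+$ and $\theta=1$. Then $\lceil64(L/m_+)\log(1/\epsilon)\rceil$ iterations suffice. Each uses $O(1+K\sqrt{Lm_+})$ products, and $K\sqrt{Lm_+}\ge1/\sqrt8$ by Proposition 1. ∎

### B.6 Proof of Theorem 3

The matrix $H=J+(I-J)/L$ is positive definite and commutes with $J$. So $P=JH^{-1}$ is symmetric and block-diagonal, with $0\preceq P\preceq I$. In particular, $\|R\|\le2$.

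If $Rv=h$, then $M(Pv)+L(I-P)v=Lh$, and Lemma A(ii) gives $\|Pv\|\le LK\|h\|$. Since $v=h+(I-N)Pv$, we get $\|v\|\le3LK\|h\|$. Thus $R$ is invertible and has the stated condition number.

Finally, $LRH=I-WJ$. So $I-WJ$ is invertible, hence so is $I-JW$, and

$$(I-JW)^{-1}J=J(I-WJ)^{-1}=PR^{-1}/L.\qquad∎$$

### B.7 Proof of Proposition 2

The row and column bounds imply $\|I-A\|\le\gamma$ and $\|I-B\|\le\gamma$, which gives the bound on $\|M\|$. Write $y=A^Tv$. Then $g_i(y)=(A^Tv)_i(B^Tv)_i$ and $\|y\|\le(1+\gamma)\|v\|$.

Call unit $i$ a *peak* if $|v_k|\le|v_i|/\sqrt\gamma$ for every unit $k$, in any channel, within $\ell_\infty$ pixel distance $h$. At a peak, both $(A^Tv)_i$ and $(B^Tv)_i$ differ from $v_i$ by at most $\sqrt\gamma\,|v_i|$. Hence $g_i(y)\ge(1-\sqrt\gamma)^2v_i^2$.

From any unit $k$, move repeatedly to a neighbor that violates the peak condition. Magnitudes strictly increase, so after some $t\ge0$ moves we reach a peak $i$ with $v_k^2\le\gamma^tv_i^2$. At most $C(2th+1)^2$ units reach a given peak in $t$ moves. Therefore

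$$\|v\|^2\le\Gamma\sum_{\text{peaks }i}v_i^2\le\frac{\Gamma}{(1-\sqrt\gamma)^2}\sum_i[g_i(y)]_+.\qquad∎$$

### B.8 Proof of Proposition 3

Identify $\mathbb R^n$ with $\mathbb C^{d+1}$, using the real part of the Hermitian inner product. Let $M$ be multiplication by $m+i\ell$, where $\ell=\sqrt{L^2-m^2}$. Then $m_+=m$ and $\|M\|=L$.

Fix a unit vector $q=e_1$. For a complex orthonormal basis $e_1,\dots,e_{d+1}$, the vectors $v_j=(e_j+ie_{j+1})/\sqrt2$, $1\le j\le d$, are orthonormal over $\mathbb R$. Let $f$ be the indicator of their real span, so that every $\operatorname{prox}_f^\alpha$ is the orthogonal projection onto that span. The equilibrium is $z^\star=\sum_jt_jv_j$, where

$$mt_j+\tfrac\ell2(t_{j+1}-t_{j-1})=\tfrac1{\sqrt2}\mathbf 1_{\{j=1\}},\qquad t_0=t_{d+1}=0.$$

Put $\beta=\sqrt{(L-m)/(L+m)}$. The recurrence has roots $\beta$ and $-1/\beta$, so for $j\ge1$ the coefficients $t_j$ are proportional to $\beta^j\big(1-(-\beta^2)^{d+1-j}\big)$. As $d\to\infty$, the ratio $\sum_{j>2k+2}t_j^2/\|z^\star\|^2$ tends to $\beta^{4k+4}$. Fix $d$ so that it is at least a quarter of this limit. The first equation also gives $L\|z^\star\|\ge\langle v_1,Mz^\star\rangle=1/\sqrt2$, while $\|r(0)\|=1/L$.

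Now choose the basis as the method runs. At query $a$, the vectors $e_1,\dots,e_{2a-1}$ are already fixed. Choose $e_{2a}$ so that the query lies in the complex span of $e_1,\dots,e_{2a}$, and choose any further orthonormal vector $e_{2a+1}$. The answer involves only $v_1,\dots,v_{2a}$, so it agrees with every completion of the basis.

After $k$ queries, choose $e_{2k+2}$ in the same way for the output $\hat z$, and complete the basis. Then $\hat z$ is orthogonal to $v_j$ for all $j>2k+2$. Hence

$$\|\hat z-z^\star\|\ge\tfrac12\beta^{2k+2}\|z^\star\|\ge\tfrac13\beta^{2k+2}\|r(0)\|.\qquad∎$$
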